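# A square-root law for $l_1$-norm minimisation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to lower-order factors, how well the discrete-time $l_1$-norm minimisation problem with convolution constraints can be solved by explicit means. For every coprime plant of order $l$ we construct a linear map from initial states to feasible signals whose cost is within a factor $O(\sqrt l\log 2l)$ of optimal at every initial state. The map is a superposition of $O(l\log 2l)$ exponentially weighted linear quadratic regulators, and all constants are absolute. For scalar plants with rational coefficients such a map can be computed in polynomial time. The exponent $1/2$ is the best possible. On some plants every linear map loses a factor $\sqrt l/8$, and for every $\varepsilon>0$ it is NP-hard to approximate the optimal cost within $l^{1/2-\varepsilon}$.

*Keywords:* $l_1$-norm minimisation; Convolution constraints; Linear quadratic regulator; Inner functions; Hardness of approximation

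## 1. Introduction

A linear time-invariant plant of order $l$ starts from a given state, and its input $x$ and output $y$ are to be chosen so that $\|y\|_1+\|x\|_1$ is as small as possible. With squared two-norms in place of one-norms the answer is the linear quadratic regulator: one Riccati equation yields a linear map whose iterates generate the optimal signals. Hill [9] asked for explicit maps that do the same for the one-norm. He found them at special initial states, where the dual solution is periodic, and conjectured in [8] that the optimal dynamics can be chaotic.

We ask how close to optimal an explicit map can be if it must serve every initial state. In the worst case over plants, the answer is a factor of about $\sqrt l$.

For any coprime plant, scalar or multivariable, we split the initial state linearly into $O(l\log 2l)$ parts and pass each part to a linear quadratic regulator with its own exponential weight. The weights are read off from the poles of the ordinary regulator. The resulting signals satisfy a linear recurrence of order $O(l^2\log 2l)$ and cost at most $C\sqrt l\log 2l$ times the optimum (Theorem 5). The constant $C$ is absolute, however near to the unit circle the poles and zeros of the plant lie. For scalar rational data the construction takes polynomial time (Proposition 6).

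Three lower bounds, all for scalar plants, show that the exponent cannot be reduced. Linear maps can be forced to lose $\sqrt l/8$, and recurrences of order $M$ to lose a constant multiple of $(l/\log(2Ml))^{1/2}$ (Theorem 9). Approximating the optimal cost within $l^{1/2-\varepsilon}$ by any method is NP-hard (Theorem 10). Thus, unless P = NP, no polynomial-time algorithm for the optimal cost has a better exponent than our linear map. None of this depends on whether optimal solutions are rational, as conjectured in [9].

The standard methods truncate an infinite linear program [4]. They reach any accuracy, but the truncation length is not bounded in terms of $l$, and neither is the order of an optimal compensator [14]. For fixed numbers of inputs and outputs, $H_\infty$ design loses a factor $O(l)$, by the inequality of Boyd and Doyle [3]. We know of no earlier polynomial-time method with a sublinear guarantee. Exponentially weighted regulators are due to Anderson and Moore [2]. A single exponential weight underlies the star-norm method [1], which can be very conservative [20]. The arguments of John [11] and of Kadec and Snobar [12] show abstractly that some linear selection loses only $\sqrt l$, but they start from exact optimal solutions and give neither a finite recurrence nor an efficient algorithm. Our upper bound borrows dyadic cut-offs and the Rademacher–Menshov binary splitting from harmonic analysis. The sources of the hardness proof are listed in Appendix C.

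## 2. Formulation

### 2.1. Terminology

A vector sequence $w=(w_t)_{t\ge0}$ is identified with its transform $w(z)=\sum w_tz^t$. The Euclidean norm is $|\cdot|$, and $\|w\|_1=\sum|w_t|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The symbol $\int$ denotes the mean over the unit circle $|\zeta|=1$, and $[f]_+$ is the part of a Laurent series with non-negative powers. For $R\ge1$, $\mathcal H_R$ is the Hilbert space of sequences with squared norm $\sum R^{2t}|w_t|^2=\int|w(R\zeta)|^2$.

A sequence *satisfies a recurrence of order $M$* if it is the output of an autonomous linear system with $M$ states. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

### 2.2. Problem description

Let $A(z)$ be a real $p\times m$ polynomial matrix, $p<m$, with row degrees $l_1,\dots,l_p$ and *order* $l=\sum l_i\ge1$. We assume throughout that $A(z)$ has rank $p$ for every $z\in\mathbb C$, and that the matrix of leading row coefficients has rank $p$. This is the usual coprime, row-reduced description of a plant.

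A *state* is a polynomial vector $b$ whose $i$th entry has degree less than $l_i$. Real states form a copy of $\mathbb R^l$. The problem is
$$\mathcal P(b):\qquad V(b)=\inf\{\|w\|_1: Aw=b\}.$$

The *scalar problem* of [9] has $A=[\,d\ \ n\,]$ and $w=(y,x)$, with $d$ and $n$ coprime. Its cost $\|y\|_1+\|x\|_1$ lies between $\|w\|_1$ and $\sqrt2\|w\|_1$, so our upper bounds apply to it. Our lower bounds hold as stated for either cost, and use plants for which $d$ and $n$ have no zeros on the unit circle, as [9] requires.

Call $w$ a *trajectory* if $Aw$ is a state, and call $Aw$ the state of $w$. With $\tilde A=\operatorname{diag}(z^{-l_i})A$, this means $[\tilde Aw]_+=0$. Complex trajectories are allowed in proofs, since taking real parts preserves trajectories and increases no norm.

The matrix $A$ has a polynomial right inverse $A^+$, so $V$ is a norm on $\mathbb R^l$. If $w\in l_1$ is feasible and $w'$ is a long truncation of it, then $w'+A^+(b-Aw')$ is feasible and close to $w$. Hence the infimum may be taken over finitely supported $w$.

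### 2.3. Weighted regulators

For $j\ge0$ put $\sigma_j=2^{-j}$ and $R_j=1+\sigma_j$. Write $\|\cdot\|_{(j)}$ for the norm of $\mathcal H_{R_j}$. By the Cauchy–Schwarz inequality,
$$\|w\|_1\le(2/\sigma_j)^{1/2}\|w\|_{(j)}.\tag{1}$$

Let $L_jb$ be the trajectory with state $b$ that minimises $\|\cdot\|_{(j)}$, and write $\|L_jb\|_{(j)}^2=b^TP_jb$. This is a linear quadratic regulator with a prescribed degree of stability, and $P_j\succ0$ is its Riccati matrix.

The range of $L_j$ consists of the trajectories orthogonal to all those with state zero. The latter are invariant under multiplication by $z$, so the range of $L_j$ is an $l$-dimensional space invariant under the backward shift. Hence $L_jb$ satisfies a recurrence of order $l$.

### 2.4. Inner function notation

We use two standard facts; see [21, Chapters 13 and 21] and [19, Chapter 14].

First, for each $R\ge1$ there is a rational factorisation $\tilde A=F_RW_R$ in which $F_R$, $F_R^{-1}$ and $W_R$ are analytic in $|z|\ge R$, including $\infty$, and $W_RW_R^*=I$ on $|z|=R$. It is unique up to a constant unitary factor. The normalised coprime factor $W:=W_1$ has McMillan degree $l$. Its poles $\lambda_1,\dots,\lambda_l$ are the closed-loop poles of the ordinary regulator. In the scalar problem they are the zeros in $|z|<1$ of
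$$z^l\big(d(z)d(1/z)+n(z)n(1/z)\big).\tag{2}$$

Second, the inner function $\Theta_2(z)=W(1/\bar z)^*$ has a square inner completion of the same degree, and this factors as
$$\Theta=[\,\Theta_1\ \ \Theta_2\,]=\Theta_0\prod_{i=1}^l\big(I-\pi_i+\beta_i\pi_i\big),\qquad \beta_i(z)=\frac{z-\lambda_i}{1-\bar\lambda_iz}.\tag{3}$$
Here $\Theta_0$ is unitary and the $\pi_i$ are orthogonal projections of rank one.

Put $B=\prod\beta_i$ and $G=\Theta_1/B$. Since $\Theta/B=\Theta_0\prod(\pi_i+\beta_i^{-1}(I-\pi_i))$, the function $G$ is analytic and contractive in $|z|\ge1$. Also
$$AG=0,\qquad GG^*+W^*W=I\ \text{ on }|z|=1.\tag{4}$$

The trajectories in $\mathcal H_R$ form the kernel of the co-isometry $v\mapsto[W_Rv]_+$. So for $R=R_j$, the orthogonal projection $\Pi_j$ of $\mathcal H_R$ onto them satisfies
$$\|v-\Pi_jv\|_{(j)}=\|[W_Rv]_+\|_{(j)},\qquad \Pi_j(W_R^*q)=0\quad(q\in\mathcal H_R),\tag{5}$$
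where the adjoint is taken on $|z|=R$.

Finally, put $\delta_i=1-|\lambda_i|$, and choose integers $j(i)\ge0$ with $|j(i)+\log_2\delta_i|\le1$. Number the poles so that $j(1)\ge\dots\ge j(l)$, slowest first. Let $g(i)$ be the largest power of two dividing $i$.

## 3. Dependence on the weight

Fix $\sigma=\sigma_j$, $R=R_j$ and $r=1/R$. The number of poles that matter at times near $2^j$ is measured by
$$\mu_j=\sum_i\min\{1,\ (\delta_i/\sigma)^{1/2},\ l\sigma/\delta_i\}.\tag{6}$$
Note that $\mu_j\le l$, that $\mu_j\le2\mu_{j+1}$, and that
$$\min\{1,k\sigma\}\le2(1-r^k)\qquad(k=0,1,\dots).\tag{7}$$

**Proposition 1.** *Take any list of at most $l$ points $\lambda_i$ in the open unit disc, with $\beta_i$, $\delta_i$ and $\mu_j$ defined as above. Let $u=\sum u_i$, where either $u_i(\zeta)=|\beta_i(\zeta)-\beta_i(r\zeta)|$ for all $i$, or $u_i(\zeta)=-\log|\beta_i(r\zeta)|^2$ for all $i$. Then*
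$$\int u\lesssim l\sigma,\qquad\int\min\{u,u^2\}\lesssim\sigma\mu_j.$$

**Proof.** We claim that in both cases
$$\int u_i\lesssim\min\{\sigma,(\sigma\delta_i)^{1/2}\},\qquad\text{and}\qquad\sup u_i\lesssim\sigma/\delta_i\ \text{ if }\delta_i\ge2\sigma.\tag{8}$$
In the first case
$$u_i=\frac{(1-r)(1-|\lambda_i|^2)}{|1-\bar\lambda_i\zeta|\,|1-r\bar\lambda_i\zeta|}\le\frac{2\sigma}{\delta_i},$$
and Cauchy–Schwarz gives $\int u_i\le(1-r)\big((1-|\lambda_i|^2)/(1-r^2|\lambda_i|^2)\big)^{1/2}$. In the second case Jensen's formula gives $\int u_i=-2\log\max\{r,|\lambda_i|\}\le4\min\{\sigma,\delta_i\}$. If $\delta_i\ge2\sigma$, then also
$$u_i\le|\beta_i(r\zeta)|^{-2}-1=\frac{(1-r^2)(1-|\lambda_i|^2)}{|r\zeta-\lambda_i|^2}\le\frac{16\sigma}{\delta_i}.$$
This proves (8), and with it the first assertion.

Write $u=u'+u''$, where $u'$ collects the terms with $\delta_i<2l\sigma$. Then $\min\{u,u^2\}\le2u'+4u''^2$. By (8), $\int u'\lesssim\sigma\mu_j$ and
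$$\int u''^2\le l\sum_{\delta_i\ge2l\sigma}\int u_i^2\lesssim\sigma\sum_{\delta_i\ge2l\sigma}l\sigma/\delta_i\le\sigma\mu_j.\qquad\square$$

For a series $E$ in non-positive powers, let $E[k]$ be the coefficient of $\zeta^{-k}$.

**Proposition 2.** *The unitary factor in $W_R$ can be chosen so that the following hold.*

(a) $\int\|G(\zeta)-G(R\zeta)\|^2\lesssim\sigma\mu_j$.

(b) *If $E(\zeta)$ is either $W(\zeta)-W(R\zeta)$ or $W(\zeta)-W_R(R\zeta)$, then for all $t\ge0$*
$$\sum_{k\le t}\|E[k]\|_F^2\lesssim\min\{\sigma\mu_j,\ l^2\sigma^2(t+1)\}.$$

(c) $\|W[k]\|\le l/k$ *for $k\ge1$.*

The proof is given in Appendix A. We use this choice of $W_R$ from now on.

## 4. Separation of time scales

Let $\chi_j(t)$ equal $1$ for $t+1\le2^j$, equal $0$ for $t+1\ge2^{j+1}$, and be linear in between. Put $\chi_{-1}=0$ and $\kappa_j=\chi_j-\chi_{j-1}$. The $\kappa_j$ are non-negative and sum to $1$, and $\kappa_j(t)>0$ only if $2^{j-1}<t+1<2^{j+1}$. These functions act on sequences by pointwise multiplication in time.

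### 4.1. Cutting off a trajectory

A trajectory that has been cut off gradually is still close to a trajectory.

**Proposition 3.** *For every finitely supported trajectory $w$,*
$$\|(I-\Pi_j)\chi_jw\|_{(j)}\lesssim\sigma_j^{1/2}\sum_t|w_t|\min\Big\{\mu_j^{1/2},\ l\big(\sigma_j(t+1)\big)^{1/2},\ \frac{l}{\sigma_j(t+1)}\Big\}.$$

**Proof.** Write $\sigma=\sigma_j$, $R=R_j$ and $\phi(t)=R^t\chi_j(t)$. Then $0\le\phi\le e^2$ and $|\phi(t)-\phi(t-k)|\lesssim\min\{1,k\sigma\}$. By (5), we must bound the $L^2$ norm on the unit circle of
$$\big[(W_R(R\zeta)-W(\zeta))\,(\phi w)(\zeta)\big]_++\big[W(\zeta)\,(\phi w)(\zeta)\big]_+.$$
By Proposition 2(b), the contribution of $w_t$ to the first term has norm $\lesssim\phi(t)|w_t|\min\{(\sigma\mu_j)^{1/2},l\sigma(t+1)^{1/2}\}$.

Since $w$ is a trajectory, $\sum_kW[k]w_{s+k}=0$ for $s\ge0$. So the $s$th coefficient of the second term equals $\sum_kW[k](\phi(s+k)-\phi(s))w_{s+k}$. The contribution of $w_t$ to this expression has norm at most
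$$|w_t|\Big(\sum_{k\le t}\|W[k]\|^2\,|\phi(t)-\phi(t-k)|^2\Big)^{1/2}.\tag{9}$$
The coefficients of $W(\zeta)-W(R\zeta)$ are $(1-r^k)W[k]$. Hence (7) and Proposition 2(b) bound (9) by the same minimum. This gives the first two entries in the assertion.

The third entry follows from the first when $\sigma(t+1)\le8$. Otherwise $\phi(t)=0$, and (9) has at most $2/\sigma$ non-zero terms, each with $k\ge(t+1)/2$. Proposition 2(c) then gives the third entry. $\square$

### 4.2. Splitting an impulse

An impulse at a time near $2^j$ can excite all the slower poles, and so has a cost that $\mu_j$ does not control. We pass those poles to later time scales in a few blocks.

**Proposition 4.** *Let $\kappa_j(t)>0$ and let $v\in\mathbb R^m$ be a unit vector. There are distinct indices $k_1,\dots,k_S\in\{1,\dots,l\}$, with $0\le S\le1+\log_2l$, and trajectories $u_0,\dots,u_S$ whose sum has the same state as $\Pi_j(z^tv)$, such that*
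$$\|u_0\|_{(j)}^2\lesssim\sigma_j\mu_j,\qquad\|u_s\|_{(j(k_s))}^2\lesssim\sigma_{j(k_s)}\,g(k_s)\quad(1\le s\le S).$$

**Proof.** We use the following observation. If $f$ is analytic on $1\le|z|\le\rho$ and $Af=0$, then $[f]_+$ is a trajectory in $\mathcal H_\rho$, because $\tilde A[f]_+=-\tilde A(f-[f]_+)$ has only negative powers. If $f$ is also analytic in the unit disc, this trajectory has state zero.

*The fast poles.* Write $\sigma=\sigma_j$ and $R=R_j$. Let $\Phi$ be the Fejér mean that multiplies the coefficient of $\zeta^k$ by $\max\{0,1-|k|/(t+1)\}$. Since $t+1>1/(2\sigma)$, inequality (7) and Proposition 2(b) give
$$\int\|W-\Phi W\|_F^2\lesssim\sigma\mu_j.\tag{10}$$

Let $B_0$ be the Blaschke product with zeros $\lambda_i/R$, over those $i$ with $j(i)\le j$. For these $i$ we have $1-|\lambda_i|/R\ge\delta_i\ge\sigma/2$. Proposition 1, applied to the zeros of $B_0$, therefore gives $\int|B_0(\zeta)-B_0(r\zeta)|^2\lesssim\sigma\mu_j$. By (7), the function $H=B_0\overline{\Phi B_0}$ on the unit circle satisfies
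$$|H|\le1,\qquad\int|1-H|^2=\int|B_0-\Phi B_0|^2\lesssim\sigma\mu_j.\tag{11}$$

Now $\zeta^tH(\zeta)$ is $B_0$ times a polynomial. So $K(R\zeta)=(R\zeta)^tH(\zeta)$ defines a function $K$ that is analytic and bounded by $e^2$ in $|z|\le R$. It vanishes, with multiplicity, at the $\lambda_i$ with $j(i)\le j$. Put
$$f_0(z)=K(z)\,G(z)\,G(R/\bar z)^*v.$$
The factor $G(R/\bar z)^*$ is analytic and contractive in $|z|\le R$. Hence $f_0$ is analytic and bounded by $e^2$ on $1\le|z|\le R$, and $Af_0=0$.

Define $u_0=\Pi_j(z^tv)-[f_0]_+$. The function $q(z)=z^t(\Phi W)(z/R)v$ is a polynomial, so (5) gives $u_0=\Pi_j[z^tv-f_0-W_R^*q]_+$. Therefore
$$\|u_0\|_{(j)}^2\lesssim\int\big\|I-H(\zeta)G(R\zeta)G(\zeta)^*-W_R(R\zeta)^*\,\Phi W(\zeta)\big\|^2.$$
By (4), the norm inside the integral is at most
$$\|G(\zeta)-G(R\zeta)\|+|1-H|+\|W(\zeta)-W_R(R\zeta)\|+\|W-\Phi W\|.$$
Proposition 2, (10) and (11) give the bound on $u_0$.

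*The slow poles.* The indices with $j(i)>j$ are $1,\dots,k_1$ for some $k_1\ge0$. Put $k_{s+1}=k_s-g(k_s)$ until $k_{S+1}=0$. Each step removes one non-zero binary digit, so $S\le1+\log_2l$. The radii $\rho_s=R_{j(k_s)}$ satisfy $R\ge\rho_1\ge\dots\ge\rho_S$.

Let $H_s$ be the Blaschke product for the disc $|z|<\rho_s$ with zeros $\lambda_i$, $k_{s+1}<i\le k_s$, normalised by $H_s(0)\ge0$. For these $i$ we have $\delta_i\le2\sigma_{j(k_s)}$, so
$$\int|1-H_s(\rho_s\zeta)|^2=2\Big(1-\prod_i\frac{|\lambda_i|}{\rho_s}\Big)\le6\,\sigma_{j(k_s)}\,g(k_s).$$

Put $f_s=f_{s-1}H_s$ and $u_s=[f_{s-1}(1-H_s)]_+$. As the radii do not increase, $f_{s-1}$ is analytic and bounded by $e^2$ on $1\le|z|\le\rho_s$. So $u_s$ is a trajectory with the required bound.

Finally, $\Pi_j(z^tv)=u_0+\dots+u_S+[f_S]_+$. The product $KH_1\cdots H_S$ is divisible by $B$, and $GB=\Theta_1$. Hence $f_S$ is analytic in the unit disc and has state zero. $\square$

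## 5. A near-optimal linear map

**Definition 1.** Let $\Lambda=\lceil6\log_2l\rceil+C_0$, where $C_0$ is an absolute positive integer fixed in the proof below. Let $J$ be the set of $j\ge0$ within distance $\Lambda$ of some $j(i)$. For $j\in J$ put
$$\nu_j=\#\{i:|j-j(i)|\le\Lambda\}+\sum_{i:\,j(i)=j}g(i).$$
Define
$$Y=\sum_{j\in J}\sigma_j\nu_jP_j^{-1},\qquad Lb=\sum_{j\in J}\sigma_j\nu_j\,L_jP_j^{-1}Y^{-1}b,\qquad U(b)=(b^TY^{-1}b)^{1/2}.\tag{12}$$

We have $|J|\le l(2\Lambda+1)$. Since $\sum_{i\le l}g(i)\le l(1+\log_2l)$, we also have
$$\nu:=\sum_{j\in J}\nu_j\lesssim l\log2l.\tag{13}$$

**Theorem 5.** *There is an absolute constant $C$ such that, for every plant of order $l$ as in Section 2.2 and every state $b$, the sequence $Lb$ is feasible for $\mathcal P(b)$, satisfies a recurrence of order at most $Cl^2\log2l$, and*
$$V(b)\le\|Lb\|_1\le(2\nu)^{1/2}U(b)\le C\sqrt l\,\log(2l)\,V(b).$$

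**Proof.** Feasibility is immediate from (12), and Section 2.3 gives a recurrence of order $l|J|$. By least squares,
$$U(b)^2=\min\Big\{\sum_{j\in J}\frac{\|v_j\|_{(j)}^2}{\sigma_j\nu_j}:\ v_j\text{ trajectories},\ \sum_jAv_j=b\Big\},\tag{14}$$
and the minimiser consists of the summands of $Lb$. So (1) and Cauchy–Schwarz give $\|Lb\|_1\le(2\nu)^{1/2}U(b)$. In view of (13), it remains to show that
$$U(b)\lesssim(\log2l)^{1/2}\,V(b).\tag{15}$$

From (6), $\mu_j\lesssim\sum_i\min\{1,l2^{-|j-j(i)|/2}\}$. Hence, with constants independent of $C_0$,
$$\mu_j\lesssim\nu_j\quad(j\in J),\qquad\sum_{j\notin J}\mu_j^{1/2}\lesssim l^{3/2}2^{-\Lambda/4}\le2^{-C_0/4}.\tag{16}$$

Let $w$ be a finitely supported trajectory with state $b$. For large $j$ we have $\Pi_j\chi_jw=w$. Also $\Pi_{j+1}\Pi_j=\Pi_j$, because $\mathcal H_{R_j}\subset\mathcal H_{R_{j+1}}$. Telescoping the sequence $\Pi_j\chi_jw$ gives the finite sum
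$$w=\sum_j\Pi_j(\kappa_jw)+\sum_j\Pi_{j+1}(I-\Pi_j)\chi_jw.\tag{17}$$

Expand the first sum into impulses, with weights $\kappa_j(t)|w_t|$ that add up to $\|w\|_1$, and apply Proposition 4 to each. Set aside the pieces $u_0$ with $j\notin J$. For $j\in J$, (14) and (16) give $U(Au_0)\lesssim1$. Group the pieces $u_1,\dots,u_S$ by the value $j'=j(k_s)$, which lies in $J$. By Cauchy–Schwarz and the definition of $\nu_{j'}$, a group of $S'$ pieces contributes $\lesssim S'$ to (14). Hence $U(A\sum_{s\ge1}u_s)^2\lesssim S\lesssim\log2l$.

In the second sum of (17), set aside the terms with $j+1\notin J$, and use each remaining term as $v_{j+1}$ in (14). By Proposition 3, (16) and Minkowski's inequality, the sum of their states has $U$-norm
$$\lesssim\sum_t|w_t|\Big(\sum_j\min\Big\{1,\ l^2\sigma_j(t+1),\ \frac{l^2}{\sigma_j^2(t+1)^2}\Big\}\Big)^{1/2}\lesssim(\log2l)^{1/2}\|w\|_1.$$

By (1) and Propositions 3 and 4, the trajectories set aside have total $l_1$-norm $\lesssim\|w\|_1\sum_{j\notin J}\mu_j^{1/2}$. Using (16), fix $C_0$ so that this is at most $\|w\|_1/2$. We have then written $b=b'+b''$ with
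$$U(b')\le C_1(\log2l)^{1/2}\|w\|_1,\qquad V(b'')\le\tfrac12\|w\|_1,$$
where $C_1$ is absolute. The number $C_*=\sup_{b\ne0}U(b)/V(b)$ is finite, since $U$ and $V$ are norms on $\mathbb R^l$. Taking the infimum over $w$ gives $C_*\le C_1(\log2l)^{1/2}+C_*/2$, which proves (15). $\square$

**Proposition 6.** *For a scalar plant with rational coefficients, a linear map $L$ and a matrix $Y$ with rational coefficients that satisfy the conclusions of Theorem 5, with $2C$ in place of $C$, can be computed in time polynomial in the bit length of the plant.*

The proof is given in Appendix B. In particular $V(b)$ can be approximated within a factor $O(\sqrt l\log2l)$ in polynomial time.

### 5.1. Model matching

Theorem 5 also applies to the general multiblock $l_1$ control problem. Let $\|\cdot\|_{\rm pp}$ denote the peak-to-peak gain.

**Corollary 7.** *Let $T_1,T_2,T_3$ be stable rational matrices of McMillan degree at most $l$, and let $\gamma=\inf_{Q\in l_1}\|T_1-T_2QT_3\|_{\rm pp}$. For every $\eta>0$ there is a stable rational $Q$ of degree at most $C'l^2\log2l$ with*
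$$\|T_1-T_2QT_3\|_{\rm pp}\le C'\sqrt l\log(2l)\,\gamma+\eta,$$
*where $C'$ depends only on the numbers of rows and columns.*

**Proof.** Stack the entries of $Q$ into a vector $q$ and those of $T_1-T_2QT_3$ into a vector $y$. The gain and $\|y\|_1$ agree up to factors depending only on the dimensions. There is a realisation
$$\xi_{t+1}=\mathsf A\xi_t+\mathsf Bq_t,\qquad y_t=\mathsf C\xi_t+\mathsf Dq_t$$
with $\mathsf A$ stable, $O(l)$ states and $\xi_0$ given.

Add a term $\epsilon v_t$ to the state equation and put $w=(y,\epsilon\xi,\epsilon q,v)$. The constraints $(I-z\mathsf A)\xi-z\mathsf Bq-\epsilon zv=\xi_0$ and $y-\mathsf C\xi-\mathsf Dq=0$ satisfy the assumptions of Section 2.2. Taking $v=0$ shows that $\limsup_{\epsilon\to0}V(\xi_0)$ is at most the infimum of $\|y\|_1$ in the original problem.

Now take $q$ from $w=L\xi_0$. Deleting $v$ changes $y$ by $O(\epsilon)\|w\|_1$ in norm, so Theorem 5 gives the result for small $\epsilon$. $\square$

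### 5.2. Example

The ordinary regulator does not have the property in Theorem 5. Take $d=\prod_{i=1}^l(z-\alpha_i)$ with $\alpha_i=1-\delta^{2i}$, and take the constants $n=b=\epsilon$. The pair $(y,x)=(0,1)$ is feasible, so $V(b)\le1$.

Feasibility means that $x(\alpha_i)=1$ for all $i$ and $y=\epsilon(1-x)/d$. As $\epsilon\to0$, the input chosen by the ordinary regulator converges in $l_2$ to the interpolant of least two-norm. This is $1-B_\alpha(0)B_\alpha(z)$, where $B_\alpha$ is the Blaschke product with zeros $\alpha_i$.

As $\delta\to0$, the values of this interpolant at the points $1-\delta^{2k+1}$, $k=0,\dots,l$, tend to $0,2,0,2,\dots$. The variation of $x(z)$ on $[0,1]$ is at most $\|x\|_1$. So the ordinary regulator can lose any factor less than $2l$.

## 6. Optimality of the exponent

### 6.1. A family of scalar plants

Let $S_1,\dots,S_k$ be distinct non-empty subsets of $\{1,\dots,D\}$. For $\xi$ in the torus $\mathbb T^D$, define $\Xi(\xi)\in\mathbb C^k$ by $\Xi_i(\xi)=\prod_{s\in S_i}\xi_s$. Regard $\mathbb C^k$ as a real space, and let $N$ be the norm whose unit ball is the convex hull of the points $\pm\Xi(\xi)$. Every $c\in\mathbb C^k$ is the mean over the torus of $\Xi$ times the real function $2\operatorname{Re}\sum_ic_i\bar\Xi_i$. Hence
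$$N(c)\le2\sum_i|c_i|.\tag{18}$$

Put $K=200kD$, $\rho=1-K^{-D-1}$, $\omega_s=(K^s+\mathrm i)/(K^s-\mathrm i)$ and $\alpha_i=\rho\,\Xi_i(\omega)$. The argument $\theta_s$ of $\omega_s$ lies in $[K^{-s},2K^{-s}]$, so the $\alpha_i$ are distinct points of the open upper half-plane. Define a plant of order $l=2k$ by
$$d(z)=\prod_{i=1}^k(z-\alpha_i)(z-\bar\alpha_i),\qquad n=(1-\rho)^{2k}.\tag{19}$$
Let $b_c$ be the real polynomial of degree less than $l$ with $b_c(\alpha_i)=nc_i$ for all $i$. For rational $c$, these data are rational and computable in polynomial time.

**Proposition 8.** *For the plant (19), $N(c)\le V(b_c)\le4N(c)$.*

**Proof.** Any feasible $x$ satisfies $x(\alpha_i)=c_i$. Conversely, such an $x\in l_1$ is feasible with $y=-n[x/d]_+$. Here $\|y\|_1\le\|x\|_1$, because the Laurent coefficients of $1/d$ on the unit circle have absolute sum at most $1/n$. So if $N_1(c)$ is the least $l_1$-norm of a real interpolant, then $N_1(c)\le V(b_c)\le2N_1(c)$.

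Since $(\alpha_i^t)_i=\rho^t\,\Xi(\omega^t)$, we have $N\le N_1$. It remains to show that $N_1\le2N$.

Given $\xi$, choose integers $t_D,\dots,t_1$ in turn, with $0\le t_s\le2\pi K^s$, so that $\omega_s^{t_s+\dots+t_D}$ is within $\theta_s$ of $\xi_s$. For $t=\sum t_s$,
$$|\omega_s^t-\xi_s|\le\theta_s(1+t_1+\dots+t_{s-1})\le28/K,\qquad1-\rho^t\le13/K.$$
By (18), $\Xi(\xi)$ is within $N$-distance $82kD/K<1/2$ of $(\alpha_i^t)_i$, whose $N_1$-norm is at most $1$. Thus $\sup N_1/N\le1+\frac12\sup N_1/N$, as required. $\square$

### 6.2. Linear maps and recurrences

**Theorem 9.** *For every even $l$ there is a scalar plant of order $l$ with the following properties.*

(a) *Every linear map from states to feasible sequences costs at least $\frac18\sqrt l\,V(b)$ at some state $b\ne0$.*

(b) *There is a state $b\ne0$ such that, for every $M$, each feasible $w$ satisfying a recurrence of order $M$ has $\|w\|_1\gtrsim(l/\log(2Ml))^{1/2}\,V(b)$.*

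**Proof.** Take $D=k=l/2$ and $S_i=\{i\}$. Let $c$ be uniformly distributed on $\{\pm1\}^k$. Since $c=\Xi(c)$, we always have $V(b_c)\le4$.

(a) A linear map has inputs $x_t=\sum_iX_{ti}c_i$, where $\sum_tX_{ti}\alpha_i^t=1$ for each $i$. Write $X_t=(X_{ti})_i$. By Khintchine's inequality,
$$k\le\sum_{t,i}|X_{ti}|\le\sqrt k\sum_t|X_t|\le\sqrt{2k}\;\mathbb E\|x\|_1.$$
So $\|x\|_1\ge\sqrt l/2$ for some $c$.

(b) Put $\gamma_t=k^{-1/2}\operatorname{Re}\sum_ic_i\alpha_i^t$. This is a random sign sum of variance at most $\rho^{2t}$. Comparison of even moments with those of a Gaussian gives $\mathbb E\,e^{\gamma_t^2/4}\le(1-\rho^{2t}/2)^{-1/2}\le1+\rho^t$. We may therefore fix $c$ so that
$$\sum_t\frac{e^{\gamma_t^2/4}-1}{t+1}\le\sum_t\frac{\rho^t}{t+1}\lesssim k^2.$$

Let $x\in l_1$ be a feasible input for $b_c$ that satisfies a recurrence of order $M$. The Hankel matrix $(x_{i+i'})_{0\le i,i'\le t}$ has rank at most $M$ and norm at most $\|x\|_1$. Its anti-diagonal sum is bounded by its trace norm, so $(t+1)|x_t|\le M\|x\|_1$. Also $\sum_tx_t\gamma_t=\sqrt k$. Jensen's inequality, with weights $|x_t|/\|x\|_1$, now gives
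$$\exp\frac{k}{4\|x\|_1^2}\le\sum_t\frac{|x_t|}{\|x\|_1}e^{\gamma_t^2/4}\le1+M\sum_t\frac{e^{\gamma_t^2/4}-1}{t+1}\lesssim Mk^2.\qquad\square$$

### 6.3. Polynomial-time algorithms

**Theorem 10.** *Fix $\varepsilon\in(0,1/2)$. Given a scalar plant of order $l$ and a state $b$, both with rational coefficients, it is NP-hard to distinguish $V(b)\le1$ from $V(b)>l^{1/2-\varepsilon}$.*

The proof is given in Appendix C. Together with Proposition 6 it shows that, unless P = NP, the infimum of the exponents $\theta$ for which $V$ can be approximated within $O(l^\theta)$ in polynomial time is exactly $1/2$.

## 7. Conclusions

Formula (12) gives, for every coprime plant, a linear recurrence that is within $O(\sqrt l\log2l)$ of $l_1$-optimal from all initial states. It needs only the regulator poles and $O(l\log2l)$ Riccati equations. In the worst case the exponent $1/2$ cannot be improved by a linear map, by a recurrence of polynomial order or, unless P = NP, by a polynomial-time estimate of the cost.

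A logarithmic gap remains between Theorem 5 and Theorem 9(a). We also do not know whether a static linear state feedback, which gives a recurrence of order $l$, can always attain the exponent $1/2$.

## Appendix A. Proof of Proposition 2

Let $u$ and $\Gamma$ be the sums in the first and second cases of Proposition 1.

Since $1/\beta_i(R\zeta)=\overline{\beta_i(r\zeta)}$, telescoping the product for $\Theta/B$ gives $\|G(\zeta)-G(R\zeta)\|\le\min\{2,u\}$. This proves (a). Part (c) follows from $\|\Theta'\|\le\sum|\beta_i'|$ on the unit circle and $\int|\beta_i'|=1$.

Telescoping (3) shows that $\Theta(\zeta)-\Theta(r\zeta)$ has trace norm at most $u$. Its operator norm is at most $2$, so its squared Frobenius norm is at most $\min\{2u,u^2\}$. Each of its coefficients has Frobenius norm at most $\int u\lesssim l\sigma$. As $W(R\zeta)=\Theta_2(r\zeta)^*$, this proves (b) for $W(\zeta)-W(R\zeta)$.

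It remains to prove the same bounds for $W(R\zeta)-W_R(R\zeta)$. We have $W=hW_R$, where $h=F_1^{-1}F_R$ is analytic and invertible in $|z|\ge R$. Choose the unitary factor so that $h_0=h(\infty)$ is positive definite. Below, $h$ and $W_R$ are evaluated at $R\zeta$.

Put $\Delta=hh^*=\Theta_2(r\zeta)^*\Theta_2(r\zeta)$. This is a diagonal block of $\Theta(r\zeta)^*\Theta(r\zeta)\preceq I$, so Fischer's determinant inequality gives $-\log\det\Delta\le\Gamma$. By Jensen's formula,
$$2\operatorname{tr}(I-h_0)\le-2\log\det h_0=-\int\log\det\Delta\le\int\Gamma\lesssim l\sigma.\tag{A.1}$$
Write the eigenvalues of $\Delta$ as $e^{-s_i}$, so that $s_i\ge0$ and $\sum s_i\le\Gamma$. Then
$$\int\|I-h\|_F^2=2\operatorname{tr}(I-h_0)-\int\operatorname{tr}(I-\Delta)\le\int\sum_i(s_i-1+e^{-s_i})\le\int\min\{\Gamma,\Gamma^2\}\lesssim\sigma\mu_j.$$
As $\|(h-I)W_R\|_F=\|h-I\|_F$, this gives the first bound.

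The matrix $(I-h)+(I-h)^*$ is positive semidefinite, with mean trace $2\operatorname{tr}(I-h_0)$. By (A.1), every coefficient of $I-h$ therefore has Frobenius norm $\lesssim l\sigma$. The first $t+1$ coefficients of $(h-I)W_R$ are unchanged when $h-I$ is truncated to its first $t+1$ terms, and right multiplication by $W_R$ preserves the Frobenius norm. This gives the second bound. $\square$

## Appendix B. Proof of Proposition 6

Write "poly" for a polynomial in the bit length of the plant. Distinct zeros of a rational polynomial of bit length poly are at least $2^{-\rm poly}$ apart [13], and all its zeros can be computed to poly bits in polynomial time [15].

The non-zero zeros of (2) occur in distinct pairs $\lambda,1/\bar\lambda$. Hence $\delta_i\ge2^{-\rm poly}$, and admissible integers $j(i)\le{\rm poly}$ can be computed. This gives $J$ and the $\nu_j$.

Fix $j\in J$ and rescale $z$ so that the circle of radius $R_j$ becomes the unit circle. Put $f^\#(z)=z^lf(1/z)$. Let $\varphi$ be a real spectral factor, so that $\varphi\varphi^\#=dd^\#+nn^\#$ and $\varphi$ has no zeros in $|z|\le1$. Let $p_1,p_2$ be the unique polynomials of degree less than $l$ that solve the Sylvester system
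$$dp_1+np_2=\varphi b.\tag{B.1}$$

We check that $L_jb=(p_1,p_2)/\varphi$. The polynomial $s=n^\#p_1-d^\#p_2$ satisfies
$$ns=\varphi(\varphi^\#p_1-d^\#b),\qquad ds=\varphi(n^\#b-\varphi^\#p_2).$$
So $s/\varphi$ is a polynomial of degree less than $l$, and $z^{-l}s/\varphi$ has only negative powers. This says that $(p_1,p_2)/\varphi$ is orthogonal to all trajectories of state zero, which have the form $(nq,-dq)$.

Normalise $\varphi(0)=1$, which does not affect $(p_1,p_2)/\varphi$, and replace $\varphi$ by a rational approximation of degree at most $l$, both in (B.1) and in the denominator. The result is still exactly feasible and linear in $b$. The inverse of the Sylvester matrix has norm at most $2^{\rm poly}$. Root separation gives $|\varphi|\ge2^{-\rm poly}$ on the closed disc, and $AL_jb=b$ gives $\|L_jb\|_{(j)}\ge2^{-\rm poly}|b|$. So poly bits of accuracy suffice to obtain a map $\tilde L_j$ with $\|\tilde L_jb\|_{(j)}\le2\|L_jb\|_{(j)}$ for all $b$.

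The Gram matrix $\tilde P_j$ of $\tilde L_j$ is rational, is found exactly from a Lyapunov equation, and satisfies $P_j\preceq\tilde P_j\preceq4P_j$. Use $\tilde L_j$ and $\tilde P_j$ in (12). This at most doubles $U$, and the first paragraph of the proof of Theorem 5 applies with $v_j$ restricted to the range of $\tilde L_j$. $\square$

## Appendix C. Proof of Theorem 10

The parity test and its analysis are Håstad's [6]. Random permutation of colours is used as in [5]. Multiplying tests together and keeping few of the products follows the idea of [7]. To bound the primal norm $N$, we also need the reduction to know the exact expectation of every product.

We use two published results.

(i) Given a graph, choose $u$ independent random edges and a random endpoint of each. One player sees the edges and colours each of them properly with three colours. The other sees the endpoints and colours them. The players win if their answers agree. For every $\tau_0>0$ and every sufficiently large fixed $u$, it is NP-hard to distinguish 3-colourable graphs from graphs for which no strategies win with probability more than $\tau_0$ [16, 17].

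(ii) For every $\beta>0$ there is a constant $C_\beta$ with the following property. Given a finite set $\mathcal S$ and $\tau\in(0,1/2)$, one can compute in time polynomial in $|\mathcal S|/\tau$ an integer $q\le C_\beta\log(1/\tau)$ and a multiset $\Omega\subset\mathcal S^q$ with $|\Omega|\le C_\beta|\mathcal S|\tau^{-2-\beta}$, such that
$$\Big\|\mathop{\mathbb E}_{\Omega}f(s_1)\cdots f(s_q)\Big\|\le\tau$$
for every square-matrix-valued $f$ on $\mathcal S$ with $\max\|f\|\le1$ and $\|\mathbb Ef\|\le1/2$. See [10, Theorem 1.10 and Section 1.5], which extends [18].

Choose $\beta$ with $1/\beta$ an integer and $(1-\beta)/(2+2\beta)>1/2-\varepsilon$. Then choose $\eta\in(0,1/4)$ with $1/\eta$ an integer and $(1-4\eta)^{C_\beta}\ge e^{-\beta}$. Apply (i) with $\tau_0=\eta/16$, taking $u$ so large that $\eta6^u\ge8$. Call the graphs of the second kind in (i) *bad*.

*Tests.* Let $\mathcal X$ and $\mathcal Y$ be the answer sets of the vertex player and the edge player, of sizes $3^u$ and $6^u$. A pair of questions $(e,v)$ determines a restriction map $\pi:\mathcal Y\to\mathcal X$.

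Introduce tables $\mathcal A_v:\{\pm1\}^{\mathcal X}\to\mathbb T$ and $\mathcal B_e,\mathcal C_e:\{\pm1\}^{\mathcal Y}\to\mathbb T$, required to be odd functions. Their free entries form a vector $\xi$ of torus variables.

A test $s$ consists of a random pair of questions, uniform $f\in\{\pm1\}^{\mathcal X}$ and $f'\in\{\pm1\}^{\mathcal Y}$, and $\psi\in\{\pm1\}^{\mathcal Y}$ whose entries are independently $-1$ with probability $\eta$. We regard this as the uniform distribution on a list of polynomial size. Put
$$\phi_s(\xi)=\mathcal A_v(f)\,\mathcal B_e(f')\,\mathcal C_e\big(f'\cdot\psi\cdot(f\circ\pi)\big),\qquad\gamma_s=6^{-u}\sum_{y\in\mathcal Y}\psi(y).$$
Each $\phi_s$ is, up to sign, a product of three distinct variables.

*Colourable graphs.* Fix a proper colouring, and permute the colours independently at random in each of the $u$ coordinates. This gives consistent answers $x_v$ and $y_e$, with each $y_e$ uniform on $\mathcal Y$. Put $\mathcal A_v(f)=f(x_v)$ and $\mathcal B_e(f')=\mathcal C_e(f')=f'(y_e)$. Then $\phi_s(\xi)=\psi(y_e)$, so this random $\xi$ satisfies
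$$\mathbb E\,\phi_s(\xi)=\gamma_s\quad\text{for every test }s.\tag{C.1}$$

*Bad graphs.* Fix $\xi$. For fixed questions, Fourier expansion shows that the mean of $\phi_s(\xi)$ is
$$\sum_{T\subset\mathcal Y}\hat{\mathcal A}_v(T')\hat{\mathcal B}_e(T)\hat{\mathcal C}_e(T)(1-2\eta)^{|T|},$$
where $T'$ is the set of points with an odd number of preimages in $T$. Only sets of odd size contribute. By Cauchy–Schwarz and Parseval, the squared modulus of this sum is at most
$$\frac1{4\eta}\sum_T\frac{|\hat{\mathcal A}_v(T')|^2|\hat{\mathcal B}_e(T)|^2}{|T|}.$$
Let the players pick sets with probabilities $|\hat{\mathcal A}_v|^2$ and $|\hat{\mathcal B}_e|^2$, and answer with uniform elements of them. They win with probability at least the last sum. Averaging over the questions gives $|\mathbb E_s\phi_s(\xi)|\le(\tau_0/4\eta)^{1/2}=1/8$.

By Chebyshev's inequality, at most a fraction $1/(\eta6^u)\le1/8$ of the tests have $\gamma_s<1-4\eta$. Delete them, and let $\mathcal S$ index the remaining list. For a bad graph, $|\mathbb E_{\mathcal S}\,\phi_s(\xi)|\le1/2$ for all $\xi$.

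*Products.* Apply (ii) with $\tau=|\mathcal S|^{-1/\beta}$. Take $q$ disjoint copies $\xi^{(1)},\dots,\xi^{(q)}$ of the variables. For each $(s_1,\dots,s_q)\in\Omega$, the product $\prod_i\phi_{s_i}(\xi^{(i)})$ is a sign times the monomial of a set $S$ of $3q$ variables. Assign to $S$ the target $c_S$ equal to that sign times $\prod_i\gamma_{s_i}$.

If the graph is colourable, independent copies of the random point in (C.1) give every monomial its target as expectation. So if some set receives two different targets, the graph is not colourable, and we output a fixed instance with $V(b)>l^{1/2-\varepsilon}$. Otherwise we apply Section 6.1 to the distinct sets $S$. The order of the plant is
$$l\le2|\Omega|\le2C_\beta\tau^{-2-2\beta}.$$
For a colourable graph $c$ is an average of points $\Xi(\xi)$, so $N(c)\le1$.

For a bad graph, let $f(s)$ be the $(q+1)\times(q+1)$ matrix with $\phi_s(\xi^{(i)})$ in position $(i,i+1)$ and zeros elsewhere. It satisfies the hypotheses of (ii). The top right entry of $f(s_1)\cdots f(s_q)$ is $\prod_i\phi_{s_i}(\xi^{(i)})$. So the signed average of coordinates over $\Omega$ is a linear functional of modulus at most $\tau$ at every point $\Xi(\xi)$. Its value at $c$ is at least $(1-4\eta)^q\ge\tau^\beta$. Hence $N(c)\ge\tau^{\beta-1}$.

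By the choice of $\beta$, this exceeds $4l^{1/2-\varepsilon}$ once $|\mathcal S|$ is large enough, which we may ensure by repeating the list. By Proposition 8, the state $b_c/4$ has optimal cost at most $1$ for colourable graphs and more than $l^{1/2-\varepsilon}$ for bad ones. $\square$
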